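\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Regret Bound for Online Learning with Stochastic Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the upper bound of Jia, Wu, Evans and Zhu on the minimax expected regret of a forecaster that observes stochastic side information. Their proof rests on the regret theorem for exponential weights, and hence on Hoeffding's lemma. We give a self-contained proof that uses neither. Our forecaster averages the experts' advice on the $\tanh$ scale, and its regret is read off from one exact product formula and the inequality $1\le\cosh u\le e^{u^2/2}$. The resulting bound is strictly smaller than the original one. Two examples show that its side information term can be attained.
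\end{abstract}

\section{Introduction}
In online learning with expert advice, a forecaster predicts $n$ outcomes one at a time and is compared with the best of $N$ experts. Littlestone and Warmuth \cite{lw} and Vovk \cite{vovk} introduced exponential weighting for this problem. For convex losses in $[0,1]$ it has regret at most $\sqrt{(n/2)\log N}$ \cite[Theorem 2.2]{cbl}. The usual proof bounds the total weight in each round by Hoeffding's lemma and Jensen's inequality. For the absolute loss, Cesa-Bianchi et al.\ \cite{six} and Haussler et al.\ \cite{hkw} analysed nonlinear prediction rules, and Rakhlin et al.\ \cite{rss} derived forecasters from relaxations of the minimax value. These analyses also verify an inequality for a potential in each round. Cesa-Bianchi, Mansour and Stoltz \cite{prod} gave a very short analysis of the Prod algorithm, but in our setting its bound loses a factor $\sqrt2$.

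A forecaster may also have side information. Cover and Ordentlich \cite{co} treated this situation for portfolio selection. Jia, Wu, Evans and Zhu \cite{jia} considered an arbitrary target sequence and a noisy copy of it, called \emph{sequential side information} (SSI), which is hidden from the experts. Their main result \cite[Theorem 1]{jia} is the bound \eqref{eq:original} below. They add the maximum likelihood estimate to the experts, split the regret into two parts, and control the first part by quoting \cite[Theorem 2.2]{cbl}.

In this paper we prove a stronger bound from first principles. The side information term needs no aggregation, since it is enough to follow the maximum likelihood estimate. The real work lies in the classical square-root term. For it we replace the factor $1+u$ of Prod by $1+\tanh u=e^u/\cosh u$, which recovers the full constant. The ingredients are known. The resulting rule is the Bayesian mixture for the logistic loss, used by Kakade and Ng \cite{kn} and Foster et al.\ \cite{foster}. We feed it the signs of its own errors, which is the standard subgradient linearisation \cite{cbl}. The comparison of $e^u/\cosh u$ with $e^{u-u^2/2}$ is familiar from work on symmetric random variables by de la Pe\~na \cite{dlp} and Vovk and Wang \cite{vw}. Our contribution is the proof obtained by combining them, which we have not seen elsewhere.

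\section{Problem Formulation and Main Results}

\subsection{Prediction with Experts and Stochastic Side Information}
We use the model and notation of \cite{jia}. Let $\mathcal X\subseteq\mathcal D\subseteq\mathbb R$ be nonempty, with $\mathcal D$ convex. The target $\mathcal T_n=(X_1^T,\dots,X_n^T)\in\mathcal X^n$ is arbitrary, and the SSI $\mathcal S_n=(X_1^S,\dots,X_n^S)$ has the known law $\prod_tP(X_t^S|X_t^T)$. In round $t$, each expert $\theta\in\{1,\dots,N\}$ announces $f_t^\theta\in\mathcal D$, which may depend on past targets but not on the SSI. Knowing this advice, the past targets and $X_1^S,\dots,X_t^S$, the forecaster predicts $\tilde X_t\in\mathcal D$. The cumulative losses are
\[
\tilde L=\sum_{t=1}^n|\tilde X_t-X_t^T|,\qquad L_\theta=\sum_{t=1}^n|f_t^\theta-X_t^T|.
\]

The proof in \cite{jia} tacitly takes the loss to lie in $[0,1]$, as required by the theorem it quotes.\footnote{Some normalisation is necessary. Take $n=1$, $\mathcal X=\{0,2\}$, $\mathcal D=[0,2]$, two experts predicting $0$ and $2$, and SSI independent of the target. Any forecaster's expected regrets on the two targets add up to $2$, so $R(1)\ge1>\sqrt{(\log3)/2}$ and \eqref{eq:original} fails.} We assume only the consequence that $\mathcal X$ has diameter at most $1$. After a translation, $\mathcal X\subseteq[-\frac12,\frac12]$. Logarithms are natural.

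\subsection{Minimax Expected Regret}
The quantity to be bounded is
\[
R(n)=\inf_{\text{forecasters}}\ \sup_{\mathcal T_n}\ \mathbb E_{\mathcal S_n}\Big[\tilde L-\min_\theta L_\theta\Big].
\]
Put $L^*(n)=\inf_{\mathcal T_n}\min_\theta L_\theta$. Let $\hat X_t^T\in\arg\max_{x\in\mathcal X}P(X_t^S|x)$ be the maximum likelihood estimate, and let $\hat L=\sum_t|\hat X_t^T-X_t^T|$ be its loss. The hypothesis of \cite{jia} is the following.

\begin{assumption}\label{as}
There is a finite $C_S(n)$ with $\mathbb E_{\mathcal S_n}\hat L\le C_S(n)$ for all $\mathcal T_n$.
\end{assumption}

Let $g_t^\theta$ be the point of $[-\frac12,\frac12]$ nearest to $f_t^\theta$. It lies between $f_t^\theta$ and any $x\in\mathcal X$, so $g_t^\theta\in\mathcal D$ and $|g_t^\theta-x|\le|f_t^\theta-x|$. Algorithm~\ref{alg} combines these values using a parameter $\eta>0$.

\begin{algorithm}[ht]
\caption{Averaging on the $\tanh$ scale}\label{alg}
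\begin{algorithmic}[1]
\STATE Set $w_1^\theta=1/N$ for every $\theta$;
\FOR{$t=1$ to $n$}
\STATE Predict the $\tilde X_t$ with $\tanh(\eta\tilde X_t)=\sum_\theta w_t^\theta\tanh(\eta g_t^\theta)$;
\STATE Observe $X_t^T$, and set $s_t=1$ if $X_t^T\ge\tilde X_t$ and $s_t=-1$ otherwise;
\STATE Set $w_{t+1}^\theta=w_t^\theta\,\dfrac{1+s_t\tanh(\eta g_t^\theta)}{1+s_t\tanh(\eta\tilde X_t)}$ for every $\theta$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

The weights stay positive because $|\tanh|<1$, and line 3 makes their sum stay equal to $1$ in line 5. Since $\tanh$ is continuous and increasing, $\tilde X_t$ exists and lies between the smallest and largest $g_t^\theta$. Hence $\tilde X_t\in\mathcal D$.

\begin{theorem}\label{th:upper}
Under Assumption~\ref{as}, for all $n,N\ge1$,
\begin{equation}\label{eq:new}
R(n)\le\min\Big\{\sqrt{\tfrac n2\log N},\ C_S(n)-L^*(n)\Big\}.
\end{equation}
In particular, the bound of \cite[Theorem 1]{jia} holds:
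\begin{equation}\label{eq:original}
R(n)\le\sqrt{\tfrac n2\log(N+1)}+\min\{C_S(n)-L^*(n),0\}.
\end{equation}
\end{theorem}

\begin{proof}
Predicting $\hat X_t^T$ in every round gives $R(n)\le C_S(n)-L^*(n)$.

For the other bound in \eqref{eq:new}, copy the expert if $N=1$. Otherwise run Algorithm~\ref{alg} with $\eta=\sqrt{8\log N/n}$, and fix $\theta$. We have $|\tilde X_t-X_t^T|=s_t(X_t^T-\tilde X_t)$ and $|f_t^\theta-X_t^T|\ge|g_t^\theta-X_t^T|\ge s_t(X_t^T-g_t^\theta)$, so
\begin{equation}\label{eq:sign}
\tilde L-L_\theta\le\sum_{t=1}^n s_t(g_t^\theta-\tilde X_t).
\end{equation}
For $s=\pm1$ we have $1+s\tanh u=e^{su}/\cosh u$. Multiplying the updates therefore gives
\begin{equation}\label{eq:product}
1\ge w_{n+1}^\theta
=\frac1N\prod_{t=1}^n e^{\eta s_t(g_t^\theta-\tilde X_t)}\,\frac{\cosh(\eta\tilde X_t)}{\cosh(\eta g_t^\theta)}
\overset{(a)}{\ge}\frac1N\,e^{\eta(\tilde L-L_\theta)-n\eta^2/8},
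\end{equation}
where (a) uses \eqref{eq:sign}, $|g_t^\theta|\le\frac12$ and
\[
1\le\cosh u=\sum_{k\ge0}\frac{u^{2k}}{(2k)!}\le\sum_{k\ge0}\frac{u^{2k}}{2^kk!}=e^{u^2/2}.
\]
Taking logarithms in \eqref{eq:product}, we get for every target and every $\theta$
\begin{equation}\label{eq:path}
\tilde L-L_\theta\le\frac{\log N}{\eta}+\frac{n\eta}{8}=\sqrt{\tfrac n2\log N}.
\end{equation}
This proves \eqref{eq:new}. Its first term gives \eqref{eq:original} when $C_S(n)\ge L^*(n)$, and its second term does so otherwise.
\end{proof}

The saving over the usual argument is that no average over the experts is ever estimated. The per-round bound on the total weight has become an identity that holds by the definition of $\tilde X_t$. Thus Jensen's inequality disappears, and so does Hoeffding's lemma, together with the second-derivative estimate in its proof. The $\cosh$ inequality also yields a well-known weak form of that lemma, but for centred losses it gives $\eta^2/2$ in place of $\eta^2/8$, which doubles the regret bound.

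The proof chooses between two forecasters according to $C_S(n)-L^*(n)$, as the definition of $R(n)$ permits. The algorithm of \cite{jia} achieves \eqref{eq:original} without knowing this number, and so can ours. Indeed, \eqref{eq:path} holds for arbitrary advice, so we may follow \cite{jia} and add $\hat X_t^T$ as expert $N+1$. With $B=\sqrt{(n/2)\log(N+1)}$, the regret $\tilde L-\min_{\theta\le N}L_\theta$ is then at most $B$ and at most $B+\hat L-L^*(n)$, for every realisation of the SSI. Taking expectations gives \eqref{eq:original}.

We turn to tightness. For $\mathcal X=\{0,1\}$ and $\mathcal D=[0,1]$, let $\xi^*=\inf_h\mathbb E|h(X^S)-Z|$, where $Z$ is a fair bit, $X^S\sim P(\cdot|Z)$, and $h$ takes values in $[0,1]$. The companion result \cite[Theorem 2]{jia} asserts that $R(n)\ge B+(\xi^*-\frac12)n$. This cannot hold as stated. If the SSI is independent of the target, then $\xi^*=\frac12$, whereas \eqref{eq:new} gives $R(n)<B$. The last step of its proof appeals to \cite[Theorem 3.7]{cbl}, which is asymptotic and concerns a worst-case expert class. The earlier steps of the argument in \cite{jia} give the following bound, which we include for the examples.

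\begin{theorem}\label{th:lower}
If $\mathcal X=\{0,1\}$ and $\mathcal D=[0,1]$, then $R(n)\ge(\xi^*-\frac12)n$.
\end{theorem}

\begin{proof}
Bound the supremum over $\mathcal T_n$ from below by the average over independent fair bits. The pair $(X_t^T,X_t^S)$ is then independent of the past. Given the past, the prediction is a function of $X_t^S$, so its expected loss is at least $\xi^*$. Each expert has expected loss $\frac12$ per round. Hence $\mathbb E\tilde L\ge n\xi^*$ and $\mathbb E\min_\theta L_\theta\le n/2$.
\end{proof}

\section{Examples}
We apply the bounds to the two channels of \cite{jia}, with $\mathcal X=\{0,1\}$, $\mathcal D=[0,1]$ and $L^*(n)=c_fn$. The function $p\mapsto\mathbb E[\,|p-Z|\mid X^S]$ is affine on $[0,1]$, so it is minimised at the more likely value of $Z$. Thus $\xi^*$ is the error probability of the maximum likelihood estimate of a fair bit.

\subsection{SSI via a Binary Symmetric Channel}
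Suppose each target bit is flipped with probability $\delta$, and put $\varepsilon=\min\{\delta,1-\delta\}$.

\begin{corollary}
For this channel,
\[
n(\varepsilon-\tfrac12)\le R(n)\le\min\Big\{\sqrt{\tfrac n2\log N},\ n(\varepsilon-c_f)\Big\}.
\]
\end{corollary}

\begin{proof}
Take $\hat X_t^T=X_t^S$ if $\delta\le\frac12$, and $\hat X_t^T=1-X_t^S$ otherwise. It errs with probability $\varepsilon$ on either target bit. Apply Theorems~\ref{th:upper} and~\ref{th:lower} with $C_S(n)=n\varepsilon$ and $\xi^*=\varepsilon$.
\end{proof}

\subsection{SSI via a Zero-mean Gaussian Channel}
Suppose $X_t^S$ is $X_t^T$ plus independent $\mathcal N(0,\sigma^2)$ noise. Put $\gamma=\Phi(-\frac1{2\sigma})$, where $\Phi$ is the standard normal distribution function.

\begin{corollary}
For this channel,
\[
n(\gamma-\tfrac12)\le R(n)\le\min\Big\{\sqrt{\tfrac n2\log N},\ n(\gamma-c_f)\Big\}.
\]
\end{corollary}

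\begin{proof}
The maximum likelihood estimate is $1$ exactly when $X_t^S\ge\frac12$, and it errs with probability $\gamma$ on either target bit. Apply both theorems with $C_S(n)=n\gamma$ and $\xi^*=\gamma$.
\end{proof}

If every expert always predicts $\frac12$, then $c_f=\frac12$ and the two sides of each corollary coincide. In that case $R(n)=C_S(n)-L^*(n)$ for every $n$.

\section{Conclusion and Future Works}
We have derived the upper bound of \cite{jia}, in the sharper form \eqref{eq:new}, from one product formula and a power series comparison. The argument uses the fact that the absolute loss on the line is linearised by a single sign. It does not reprove the exponential weights theorem for general convex losses, and it would be interesting to find an equally short identity in that setting.

\end{document}
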